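# The Price of a Deadline in Equilibrium Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator pays one row player with $m$ strategies and $k$ identical column players with $n$ strategies each to move, round by round, from one Nash equilibrium to another. We ask how much more the mediator must pay if the transition has to finish within $T$ rounds. For every fixed $n\ge2$ and large $k$, in the worst case over payoffs and $m$, the answer changes at $\tau=(\log k)^{n-1}$ rounds. From $T=2^{n+1}-1$ up to a small multiple of $\tau$, the deadline multiplies the cost by $k^{\Theta(T^{-1/(n-1)})}$. From a large multiple of $\tau$ up to a small multiple of $k^{n-1}$, the factor is $1+(\tau/T)^{\Theta(T)}$. Hence $\Theta(\tau)$ rounds are necessary and sufficient for any fixed approximation ratio above one, while exact optimality takes $\Theta(k^{n-1})$ rounds. The same threshold governs the linear programming relaxation. With payoffs in $[0,1]$, its worst-case additive gap is $\Theta(\tau)$ for fixed $n\ge3$ and at most $4$ for $n=2$.

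## 1 Introduction

A market can remain at a poor equilibrium because each side waits for the other. Customers avoid a new technology that the supplier barely supports, and the supplier will not support a technology with few customers. Huang et al. (2024) model a mediator who breaks this deadlock with temporary rewards. In each round, every player responds to the previous round, and the mediator compensates those who are asked not to best respond. The objective is the total reward, and time is free.

Subsidy programmes, however, have end dates, and cheap transitions tend to be gradual. Suppose that each doubling of the number of adopters leads the supplier to improve its product, which halves the reward that an adopter needs. A population of size $k$ can then be moved in $\log k$ equally cheap stages, and skipping stages is expensive. With several products, the mediator may also want to build up a group of customers, dissolve it and rebuild it later.

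This raises our question: *how long must a cheap transition take, and what does it cost to finish sooner?* Huang et al. show that $2m-1$ rounds suffice, and counting the column players' profiles gives $O(k^{n-1})$ rounds. Both bounds are large when a supplier with many possible policies faces many customers, even if each customer has only a few options. Neither says what a shorter deadline costs.

### 1.1 Our contribution

Let $P(T)$ be the worst-case ratio between the cheapest transition with at most $T$ rounds and the cheapest transition overall. Fix $n\ge2$, let $k$ be large, and put $\tau=(\log k)^{n-1}$. Hidden constants, and the constant $\Gamma$ below, depend only on $n$.

- We determine the price of a deadline in the following four ranges (Theorem 6). The upper bounds hold for every $m$, and the lower bounds hold for $m\ge(n+1)2^nT$.

| Deadline | Price $P(T)$ |
|---|---|
| $1\le T\le 2^{n+1}-5$ | $\infty$ |
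| $2^{n+1}-1\le T\le\tau/\Gamma$ | $k^{\Theta(T^{-1/(n-1)})}$ |
| $\Gamma\tau\le T\le k^{n-1}/\Gamma$ | $1+(\tau/T)^{\Theta(T)}$ |
| $T\ge\Gamma k^{n-1}$ | $1$ |

- Thus a small multiple of $\tau$ rounds can force the mediator to overpay by any prescribed constant factor. A large multiple of $\tau$ always brings the relative overpayment below $2^{-\tau}$.
- If the column payoffs are integers in $\{0,\dots,U\}$, then $O(\tau+\log U)$ rounds suffice for exact optimality (Theorem 7).
- For payoffs in $[0,1]$ and unrestricted $m$, the relaxation behind the approximation algorithm of Huang et al. has worst-case additive gap $\Theta(\tau)$ when $n\ge3$. The gap is at most $4$ when $n=2$ (Theorem 8).

The upper bound for long deadlines comes from a packing argument: the steps of an optimal transition give disjoint cubes in the space of logarithms of group sizes. The lower bound for short deadlines fills this space with a sequence of profiles in which every shortcut costs a prescribed power of its length.

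### 1.2 Related Work

The closest work is Huang et al. (2024). We use their model and their decomposition into alternating paths, which we restate as Lemma 1. Their rounding analysis bounds the gap of the relaxation by $2m(2\|R\|_{1,1}+\|C\|_{1,1})$, where $R$ and $C$ are the payoff matrices and the norms are sums of entries. Our bound does not depend on $m$.

Monderer and Tennenholtz (2004) implement outcomes by promising payments, and Han et al. (2026) control equilibria by changing payoffs within a discrete set. Both interventions are one-shot. Zhang et al. (2023) use repeated payments to steer no-regret learners.

Gradual paths between equilibria are central to stochastic evolution (Ellison 2000). Sandholm and Staudigl (2016) and Hwang and Rey-Bellet (2021) study least-cost paths in classes of coordination games, where cost measures improbability. Bertrand et al. (2019) control a population of automata without payments and show that the worst-case time is polynomial in the population size. We know of no earlier bounds on the price of a deadline in the present model.

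Several of our tools have classical origins. Geometric bucketing is used for approximate Pareto sets by Papadimitriou and Yannakakis (2000). Bounding a sum of powers of lengths by disjoint volumes is familiar from Euclidean spanning trees (Gilbert and Pollak 1968). Lemma 3 traverses a discrete fat Cantor set in the bit-interleaving order of Morton (1966).

## 2 Preliminary

Throughout, $n,k\ge2$, logarithms are binary, and
$$D=n-1,\qquad \Lambda=\log k,\qquad \tau=\Lambda^D .$$

The row player plays an $m\times n$ bimatrix game $(R,C)$ against each of the $k$ column players and receives the sum of its payoffs. A *profile* is a vector $x\in\mathbb Z_{\ge0}^n$ with sum $k$, where $x(q)$ counts the players who choose column $q$. Write $R_i$ for the $i$-th row of $R$. The *regret vector* $d_i$ of row $i$ and the *row regret* $g$ are
$$d_i(q)=\max_{q'}C(i,q')-C(i,q),\qquad g(x,j)=\max_i R_i\cdot x-R_j\cdot x .$$
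Every nonnegative vector with a zero entry can serve as $d_i$, by taking $C(i,q)=-d_i(q)$.

A *round* moves the players from a state $(i,x)$ to a state $(j,y)$ and costs $d_i\cdot y+g(x,j)$. As in Huang et al., indifferent players follow the mediator. A state $(i,x)$ is an equilibrium if $d_i\cdot x=g(x,i)=0$.

**Problem:** DEADLINE TRANSITION $(k,m,n,T)$.
**Input:** Matrices $R$ and $C$, an initial equilibrium $(a,x^a)$ and a target equilibrium $(b,x^b)$.
**Output:** A cheapest transition from $(a,x^a)$ to $(b,x^b)$ with at most $T\ge1$ rounds.

Let $\mathrm{OPT}_T$ be its cost, and let $\mathrm{OPT}=\min_T\mathrm{OPT}_T$.

**Definition 1.** For given $k,m,n$, the *price of the deadline* $T$ is the supremum $P(T)$ of $\mathrm{OPT}_T/\mathrm{OPT}$ over all inputs. Here $0/0=1$, and a positive number divided by zero is $\infty$.

Duplicating a row changes neither optimum, so $P(T)$ is nondecreasing in $m$.

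**Definition 2.** A *route* with $L$ steps is an alternating sequence $a=i_0,x_1,i_1,\dots,x_L,i_L=b$ of rows and profiles. Its $t$-th *step* is $(i_{t-1},x_t,i_t)$ and costs $d_{i_{t-1}}\cdot x_t+g(x_t,i_t)$. The first term is the *column cost* of the step.

**Lemma 1** (Huang et al. 2024)**.** *A route with $L$ steps and cost $w$ gives a transition with $2L+1$ rounds and cost $2w$. A transition with $T$ rounds and cost $w$ gives a route with at most $T/2+1$ steps and cost at most $w/2$.*

*Proof.* Given a route, visit the states
$$(i_0,x^a),\ (i_0,x_1),\ (i_1,x_1),\ (i_1,x_2),\ \dots,\ (i_L,x_L),\ (i_L,x^b).$$
Each term of the route's cost is paid twice. The remaining terms, $g(x^a,a)$ and $d_b\cdot x^b$, are zero.

Conversely, a transition $(i_0,x_0),\dots,(i_T,x_T)$ splits into the sequences $i_0,x_1,i_2,\dots$ and $x_0,i_1,x_2,\dots$. Each has $T$ links, and their costs sum to $w$. Take the cheaper one. Prepend $a$ if it starts with $x^a$, and append $b$ if it ends with $x^b$. The added links are free, and each step consists of two links. ∎

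In particular, an optimal route costs $\mathrm{OPT}/2$.

## 3 Lower Bound Results

We first show that the row player's payoffs can force the mediator to use any prescribed list of profiles. We then choose a list for each range of deadlines.

### 3.1 From Chains to Games

A *chain* consists of profiles $x_0,\dots,x_L$ and regret vectors $d_0,\dots,d_{L-1}$ with $d_0\cdot x_0=0$. Put $d_L=0$. A *walk* goes from $0$ to $L$ in the complete digraph on $\{0,\dots,L\}$, with loops, where the arc $i\to j$ costs $d_i\cdot x_j$. The *full walk* is $0,1,\dots,L$.

**Lemma 2.** *Suppose that the full walk of a chain costs $w$, and that every walk with at most $\sigma$ arcs costs at least $B>0$. If $m\ge(n+1)(L+1)$ and $T\le2\sigma-1$, then $P(T)\ge B/w$.*

*Proof.* For $z\in\mathbb Z^n$, the *row centred at $z$* has entries $B(2z(q)-\|z\|^2/k)$. Its payoff against a profile $x$ is $B(\|x\|^2-\|x-z\|^2)$.

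For each $t$, create a main row $t$, centred at $x_t$, with regret vector $d_t$. Also create $n$ decoy rows, centred at the vectors obtained by adding $1$ to one entry of $x_t$. Every decoy has regret vector $d_0$. Row $t$ is a best response to $x_t$. Hence $(0,x_0)$ and $(L,x_L)$ are equilibria, and we take them as the endpoints. The full walk gives $\mathrm{OPT}\le2w$.

If a profile $x$ differs from $x_t$, then $x(q)\ge x_t(q)+1$ for some $q$. The corresponding decoy earns at least $B$ more than row $t$. So a route of cost below $B$ can enter main row $t$ only through $x_t$.

Suppose that such a route has at most $\sigma$ steps. If it visits a decoy, delete everything before the last decoy visit and replace that decoy by row $0$. This does not increase the cost. What remains is a walk with at most $\sigma$ arcs and cost below $B$, a contradiction. Lemma 1 now gives $\mathrm{OPT}_T\ge2B$. ∎

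**Theorem 1.** *If $k\ge n$, $m\ge(n+1)2^n$ and $T\le2^{n+1}-5$, then $P(T)=\infty$.*

*Proof.* List the $L=2^n-1$ nonempty sets of columns as $S_1,\dots,S_L$, in nondecreasing order of size. Let $x_t$ have support $S_t$, let $x_0=x_1$, and let $d_{t-1}$ be the indicator vector of the complement of $S_t$. The full walk is free. A walk with at most $L-1$ arcs has an arc $i\to j$ with $j\ge i+2$. Since $S_j\not\subseteq S_{i+1}$, this arc costs at least $1$. Apply Lemma 2. ∎

### 3.2 When the Deadline Is Short

We need many profiles such that a shortcut over $\ell$ of them enlarges some group by a factor $\ell^p$. An evenly spaced grid of logarithms is wasteful when $D\ge2$, because neighbouring points can be far apart in the order. We therefore use wide gaps only where the order requires them.

**Lemma 3.** *Let $p,h\ge1$ be integers, $L=2^{Dh}$ and $Y=2^{pD(2^{h+1}-1)}$. There are vectors $y_1,\dots,y_L\in[1,Y]^D$, whose entries are powers of two, such that for all $s\le t$ some $q$ satisfies*
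$$y_t(q)\ge(t-s+1)^p\,y_s(q).$$

*Proof.* Write $t-1=\sum_{u=0}^{h-1}\sum_{q=1}^D\beta_{u,q}2^{uD+q-1}$ in binary, and set
$$\xi_t(q)=\sum_{u=0}^{h-1}\beta_{u,q}(2^{u+1}-1),\qquad y_t(q)=2^{pD\xi_t(q)} .$$
Then $0\le\xi_t(q)\le2^{h+1}-1$. The case $s=t$ is trivial. For $s<t$, let $(u,q)$ index the most significant digit in which $s-1$ and $t-1$ differ. Then $t-s+1\le2^{D(u+1)}$, while
$$\xi_t(q)-\xi_s(q)\ge(2^{u+1}-1)-\sum_{v=0}^{u-1}(2^{v+1}-1)=u+1 .$$
Thus $y_t(q)/y_s(q)\ge2^{pD(u+1)}\ge(t-s+1)^p$. ∎

**Theorem 2.** *If $m\ge(n+1)2^nT$, then*
$$P(T)\ge\frac1{4D}\,k^{1/(4DT^{1/D})}.$$

*Proof.* Put $p=\lfloor\Lambda/(4DT^{1/D})\rfloor$. If $p=0$, the claimed bound is below $1$, so assume $p\ge1$. Let $h\ge1$ be least with $L=2^{Dh}>T$. Then $2^h\le2T^{1/D}$, and hence $L+1\le2^nT$. The vectors of Lemma 3 have coordinate sums at most
$$DY\le2^{pD2^{h+1}}\le k .$$

Let $x_t$ agree with $y_t$ on the first $D$ columns, with all other players on column $n$. Set
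$$x_0=(0,\dots,0,k),\qquad d_{t-1}=\big(1/y_t(1),\dots,1/y_t(D),0\big).$$
The full walk costs $DL$. By Lemma 3 with $s=i+1$, an arc $i\to j$ with $j>i$ costs at least $(j-i)^p$.

The forward arcs of any walk have total length at least $L$. By convexity, a walk with at most $L/2$ arcs therefore costs at least $(L/2)2^p$. Since $T\le L-1$, Lemma 2 gives $P(T)\ge2^{p-1}/D$, which implies the claim. ∎

### 3.3 When the Deadline Is Long

Here we use a finer grid and let the step costs decay quickly, so that every shortcut loses slightly more than it saves.

**Theorem 3.** *If $\sqrt k\ge6D\Lambda$, $\tau\le T\le(k/(4D))^D$ and $m\ge(n+1)(T+2)$, then*
$$P(T)\ge1+\left(\frac{(\tau/T)^4}{10^4D}\right)^{T}.$$

*Proof.* Put $N=\lfloor T^{1/D}\rfloor+1$, so that $\Lambda<N\le2T^{1/D}$. If $N\ge\Lambda^2$, set $I=1$ and $J=N$. Otherwise set $I=\lceil\Lambda/2\rceil$ and $J=\lceil2N/\Lambda\rceil\le3\Lambda$. In both cases the assumptions give
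$$IJ\ge N,\qquad D2^IJ\le k,\qquad J\le3(N/\Lambda)^2\le12(T/\tau)^2 .$$

The set $G=\{2^uj:0\le u<I,\ J\le j<2J\}$ has $IJ$ elements, all below $2^IJ$. The ratio of a smaller element to a larger one is at most $1-1/(2J)$. Choose $L=T+1$ distinct points $y_1,\dots,y_L$ of $G^D$, in nondecreasing order of the product of their coordinates.

Fix $s<t$ and put $\rho_q=y_t(q)/y_s(q)$. Then $\sum_q\ln\rho_q\ge0$, and $|\sqrt{\rho_q}-1|\ge1/(4J)$ for some $q$. Since $\rho-1-\ln\rho\ge(\sqrt\rho-1)^2$ for all $\rho>0$, we get
$$\sum_{q=1}^D\frac{y_t(q)}{y_s(q)}\ge D+\delta,\qquad\text{where }\delta=\frac1{16J^2}.\tag{1}$$

Define $x_0,\dots,x_L$ from these points as in Theorem 2. Let $\alpha=\delta/(4D)$ and
$$d_{t-1}=\alpha^t\big(1/y_t(1),\dots,1/y_t(D),0\big).$$
The full walk costs $w=D\sum_{t=1}^L\alpha^t\le2D\alpha$.

In a walk with at most $T$ arcs, some arc raises the largest index visited so far by at least two. Take the first such arc, and let $t-1$ be the largest index before it, so that $t\le T$. By (1), this arc costs at least $\alpha^t(D+\delta)$. For $1\le u<t$, the earlier arc that first reached $u$ costs at least $\alpha^uD$. The walk therefore costs at least
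$$D\sum_{u=1}^t\alpha^u+\delta\alpha^t\ \ge\ w-2D\alpha^{t+1}+4D\alpha^{t+1}\ \ge\ w(1+\alpha^T).$$
Apply Lemma 2 with $\sigma=T$, and note that $\alpha=1/(64DJ^2)\ge(\tau/T)^4/(10^4D)$. ∎

## 4 Approximation Results

We now shorten an optimal route while controlling its cost. The upper bounds in this section hold for all $m$ and all payoffs.

### 4.1 Contracting a Route

For step $t$ of a route, write $e_t=d_{i_{t-1}}$ and $c_t=e_t\cdot x_t$. Fix a column $\omega_t$ with $e_t(\omega_t)=0$. The number of players on $\omega_t$ does not enter $c_t$, which is the source of the exponent $n-1$.

To *contract* a block of consecutive steps $s,\dots,t$ is to replace it by the single step $(i_{s-1},x_t,i_t)$. The last row regret is kept and the others disappear. So the cost increases by at most
$$e_s\cdot x_t-(c_s+\dots+c_t).\tag{2}$$

**Lemma 4.** *Give each step of a route a label. The steps can be partitioned into consecutive blocks so that each block begins and ends with the same label, and different blocks begin with different labels.*

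*Proof.* Let the first block run from the first step to the last step with the same label. That label does not occur again. Repeat on the remaining steps. ∎

After these blocks are contracted, the route has at most one step per label.

**Theorem 4.** *The following bounds hold.*

1. *$P(T)\le k$ for $T\ge2^{n+1}-1$.*
2. *$P(T)\le k^{1/u}$ for every integer $u\ge1$ and $T\ge2n(u+1)^D+1$.*
3. *$P(T)=1$ for $T\ge2(k+1)^D+1$.*

*Proof.* Take an optimal route. Suppose that equal labels on steps $s$ and $t$ imply $e_s\cdot x_t\le\lambda c_s$, where $\lambda\ge1$. By (2), contracting the blocks of Lemma 4 multiplies the cost by at most $\lambda$. Lemma 1 then converts the route into a transition.

For part 1, label step $t$ by the support of $x_t$. There are $2^n-1$ labels, and $\lambda=k$ works.

For part 2, split $[1,k]$ into $u$ intervals whose endpoints have ratio $k^{1/u}$, and add the interval $\{0\}$. The *$u$-type* of step $t$ records $\omega_t$ and the interval containing $x_t(q)$ for each $q\ne\omega_t$. There are $n(u+1)^D$ types, and $\lambda=k^{1/u}$ works.

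For part 3, label step $t$ by $x_t$. There are at most $(k+1)^D$ labels, and $\lambda=1$ works. ∎

### 4.2 A Packing Inequality

Beyond $\tau$ rounds, Theorem 4 gives an error that decays only polynomially in $T$. To obtain the true rate, we show that the costs along a long optimal route must fall very quickly.

The *class* of step $t$ consists of $\omega_t$ and the set $\{q\ne\omega_t:x_t(q)>0\}$. There are at most $n2^D$ classes.

**Lemma 5.** *Let $M\ge(2\Lambda)^D$ be an integer, and put $r=2\Lambda/M^{1/D}$. If steps $t_0<\dots<t_M$ of an optimal route have the same class and positive column costs, then $c_{t_M}\le r^Mc_{t_0}$.*

*Proof.* By optimality, (2) is nonnegative for every block. Renumber the chosen steps as $0,\dots,M$, and let $(\omega,S)$ be their class. For $j<M$, put
$$r_j=\log(1+c_{j+1}/c_j)>0 .$$
For every $l>j$, the block from step $j$ to step $l$ contains step $j+1$. Therefore
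$$e_j\cdot x_l\ \ge\ c_j+c_{j+1}\ =\ 2^{r_j}\,e_j\cdot x_j\ >\ 0 .$$
Only columns in $S$ contribute to these inner products. So some $q\in S$ has $x_l(q)\ge2^{r_j}x_j(q)$.

Define $\xi_j\in[0,\Lambda]^D$ by $\xi_j(q)=\log\max\{1,x_j(q)\}$ for $q\ne\omega$. We have shown that every later point $\xi_l$ exceeds $\xi_j$ by at least $r_j$ in some coordinate. It follows that $r_j\le\Lambda$, and that the cubes $\xi_j+[0,r_j)^D$ are pairwise disjoint. They lie in $[0,2\Lambda]^D$, so
$$\sum_{j=0}^{M-1}r_j^D\le(2\Lambda)^D .$$

By the power mean inequality, the average of the $r_j$ is at most $r\le1$. The function $z\mapsto\log(2^z-1)$ is increasing and concave, and $2^r-1\le r$. Hence
$$\frac{c_M}{c_0}=\prod_{j=0}^{M-1}(2^{r_j}-1)\le(2^r-1)^M\le r^M .\qquad∎$$

**Theorem 5.** *Let $M$ and $r$ be as in Lemma 5, and let $K=n(\Lambda+2)^D$. If $T\ge n2^nM+2K+1$, then $P(T)\le1+Kr^M$.*

*Proof.* Take an optimal route, of cost $W$. Call step $t$ *expensive* if $c_t>r^MW$, and *cheap* otherwise. Every column cost is at most $W$, so Lemma 5 allows at most $M$ expensive steps in each class.

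Give each expensive step its own label, and label each cheap step by its $\lceil\Lambda\rceil$-type. There are at most $n2^DM+K$ labels. Contract the blocks of Lemma 4.

A block $s,\dots,t$ with $s<t$ begins and ends with cheap steps of the same type, so $e_s\cdot x_t\le2c_s$. By (2), its contraction adds at most $c_s\le r^MW$. There are at most $K$ such blocks. Lemma 1 completes the proof. ∎

### 4.3 The Trade-off

**Theorem 6.** *For every $n\ge2$ there is a constant $\Gamma$ such that the following hold for $k\ge\Gamma$ and $m\ge(n+1)2^nT$.*

1. *If $T\le2^{n+1}-5$, then $P(T)=\infty$.*
2. *If $2^{n+1}-1\le T\le\tau/\Gamma$, then $P(T)=k^{\Theta(T^{-1/D})}$.*
3. *If $\Gamma\tau\le T\le k^D/\Gamma$, then $P(T)=1+(\tau/T)^{\Theta(T)}$.*
4. *If $T\ge\Gamma k^D$, then $P(T)=1$.*

*Hidden constants depend only on $n$, and the upper bounds hold for every $m$.*

*Proof.* Take $\Gamma$ sufficiently large. Parts 1 and 4 follow from Theorems 1 and 4.

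In part 2, the condition $T\le\tau/\Gamma$ ensures that $4D\le k^{1/(8DT^{1/D})}$. Theorem 2 then gives $P(T)\ge k^{1/(8DT^{1/D})}$. For the upper bound, use the largest $u$ allowed in Theorem 4, which is $\Omega(T^{1/D})$. If no $u\ge1$ is allowed, then $T=O(1)$ and the bound $P(T)\le k$ suffices.

In part 3, Theorem 3 gives $P(T)\ge1+(\tau/T)^{5T}$. For the upper bound, set $M=\lfloor T/(n2^{n+1})\rfloor$. Since $T\ge\Gamma\tau$, we have
$$M\ge(4\Lambda)^D,\qquad K\le nM\le2^{M/2},\qquad r\le\min\{1/2,\ (\tau/T)^{1/(2D)}\}.$$
Theorem 5 applies and gives $P(T)-1\le r^{M/2}\le(\tau/T)^{\Omega(T)}$. ∎

**Corollary 1.** *Fix $n\ge2$ and $\rho>1$, and let $k\to\infty$. The least $T$ that guarantees $\mathrm{OPT}_T\le\rho\,\mathrm{OPT}$ for all $m$ and all inputs is $\Theta((\log k)^{n-1})$, with constants depending on $n$ and $\rho$. The least $T$ that guarantees $\mathrm{OPT}_T=\mathrm{OPT}$ is $\Theta(k^{n-1})$.*

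*Proof.* For the first claim, apply part 2 at a small multiple of $\tau$ and part 3 at a large one. The second claim follows from parts 3 and 4. ∎

## 5 Bounded Payoffs

### 5.1 When Column Payoffs Are Small Integers

The games of Theorem 3 use payoffs of very high precision. This is unavoidable if exact optimality is to take polynomially many rounds.

**Theorem 7.** *Fix $n\ge2$. If the entries of $C$ lie in $\{0,\dots,U\}$, where $U\ge1$, then some optimal transition has $O(\tau+\log U)$ rounds, for any $m$ and $R$. For $U\ge k$ and unrestricted $m$, there are such games in which $\Omega(\tau)$ rounds are necessary.*

*Proof.* Every positive column cost lies in $[1,kU]$. Let $M$ be the least integer above $(4\Lambda)^D+\log(kU)$, so that $r^M\le2^{-M}<1/(kU)$. By Lemma 5, an optimal route has at most $n2^DM$ steps with positive column cost.

Give each of these steps its own label, and label the others by the support of their profile. Two steps $s<t$ with the same label satisfy $e_s\cdot x_t=0$, so contraction adds no cost. We obtain an optimal route with at most $n2^DM+2^n$ steps.

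For the lower bound, use the game of Theorem 2 with $T$ a small multiple of $\tau$. Its nonzero regrets are powers of two in $[1/k,1]$. Multiplying all payoffs by $2^{\lfloor\Lambda\rfloor}$ and shifting $C$ puts the entries of $C$ in $\{0,\dots,k\}$. ∎

### 5.2 When Payoffs Lie in $[0,1]$

The approximation algorithm of Huang et al. rounds a relaxation in which profiles may have nonnegative real entries. The cheapest fractional step between two rows is found by linear programming, and the cheapest fractional route is then a shortest path. Let $\mathrm{OPT}^f$ be twice its cost, and call $\mathrm{OPT}-\mathrm{OPT}^f$ the *gap*. It measures the error of treating the population as a continuum.

**Theorem 8.** *Consider games with payoffs in $[0,1]$ and any number of rows. For fixed $n\ge3$, the supremum of the gap is $\Theta((\log k)^{n-1})$ as $k\to\infty$. For $n=2$, the gap is at most $4$.*

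*Proof.* **Upper bound.** Take an optimal fractional route. Put $z_t(q)=x_t(q)+1$ and $\gamma_t=c_t+n$, so that $e_t\cdot z_t\le\gamma_t\le k+n$. Label step $t$ by $\omega_t$ and the integers
$$\big\lfloor\log\big(z_t(q)/\sqrt{\gamma_t}\big)\big\rfloor,\qquad q\ne\omega_t .$$
There are $O(\tau)$ labels. If $s<t$ share a label, then
$$e_s\cdot x_t\ \le\ 2\sqrt{\gamma_t/\gamma_s}\ e_s\cdot z_s\ \le\ 2\sqrt{\gamma_s\gamma_t}\ \le\ c_s+c_t+2n .$$
By (2), each contraction from Lemma 4 adds at most $2n$. Now round each of the remaining $O(\tau)$ profiles to an integer profile at $\ell_1$-distance at most $n$. This adds at most $2n$ per step, so the gap is $O(\tau)$.

**Two columns.** Write profiles as $x=(y,k-y)$. The function $\varphi(y)=\max_iR_i\cdot x$ is convex, with slopes in $[-1,1]$. For an integer $0\le u<k$, let $\kappa_u$ be the total increase of its slope inside $(u,u+1)$. Then $\sum_u\kappa_u\le2$.

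Take an optimal fractional route, and let $f_t(y)$ be the cost of step $t$ as a function of its profile. This function is $\varphi$ plus an affine function, and the route's value $y_t$ minimizes it. So if $y_t\in(u,u+1)$, then $f_t\le f_t(y_t)+\kappa_u$ at both endpoints of that interval.

Label step $t$ by $y_t$ if it is an integer, and by its open unit interval otherwise. Blocks with an integer label contract without loss. Contract a block $s,\dots,t$ with label $(u,u+1)$, and move its profile to an endpoint $x'$ with $e_s\cdot x'\le c_s$. Such an endpoint exists by linearity. If $s=t$, the cost rises by at most $\kappa_u$. If $s<t$, the new step costs
$$e_s\cdot x'+g(x',i_t)\le c_s+f_t(y_t)+\kappa_u ,$$
which again exceeds the cost of the block by at most $\kappa_u$. The blocks have distinct labels, so the route's cost rises by at most $2$, and the gap is at most $4$.

**Lower bound.** Let $D\ge2$ and let $k$ be large. Apply Lemma 3 with $p=\lceil\log D\rceil+5$ and the largest $h$ for which $Y\le k^{1/10}$. Then $L=\Theta(\tau)$ and $4\le L\le Y$. Put $\Delta=\lceil\sqrt{2LYk}\,\rceil$. For $1\le t\le L$, define
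$$v_t(1)=\Delta\,(Ly_t(1)+t),\qquad v_t(q)=Ly_t(q)+\tfrac12\quad(2\le q\le D),$$
omitting the term $\frac12$ when $t=L$. These entries sum to $O(k^{4/5})$. Place the remaining players on column $n$, and let $v_0=(0,\dots,0,k)$. The numbers $v_t(1)$ are distinct multiples of $\Delta$, and $v_t(q)\le2LY$ for $2\le q\le D$.

For $z\in[0,k]$, let
$$\ell_z(x)=\frac{2z\,x(1)-z^2}{k}=\frac{x(1)^2-(x(1)-z)^2}{k}.$$
For $0\le t\le L$, main row $t$ has payoff $\ell_{v_t(1)}$. For each $t\ge1$, add decoy rows with payoffs
$$\ell_{v_t(1)/2}(x)\qquad\text{and}\qquad \ell_{v_t(1)}(x)\pm\big(x(q)-v_t(q)\big)\quad(2\le q\le D).$$
Since profiles sum to $k$, these affine functions are given by rows with entries in $[-2,2]$. Set
$$d_{t-1}=\tfrac1{8D}\big(1/v_t(1),\dots,1/v_t(D),0\big),\qquad d_L=0,$$
and give every decoy the regret vector $d_0$.

Row $t$ is a best response to $v_t$. Indeed, no $\ell_z$ is larger there, and the row's own $\pm$ decoys tie with it. Any other $\pm$ decoy loses at least $\Delta^2/k\ge2LY$ in its first term and gains at most $2LY$ in its second. Thus $(0,v_0)$ and $(L,v_L)$ are integer equilibria, which we take as the endpoints. The fractional route through $v_1,\dots,v_L$ costs $L/8$.

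We claim that an integer step from main row $i$ to main row $j>i$ costs at least $(j-i)/2$, unless $(i,j)=(L-1,L)$. Let $x$ be its profile. If $j=i+1<L$, then $|x(2)-v_j(2)|\ge\frac12$, and a $\pm$ decoy gives row regret at least $\frac12$.

If $j\ge i+2$, Lemma 3 gives a column $q\le D$ with $v_j(q)\ge\frac12(j-i)^pv_{i+1}(q)$. There are three cases.

- If $x(q)\ge v_j(q)/2$, the column cost is at least $(j-i)^p/(32D)\ge(j-i)/2$.
- If $x(q)<v_j(q)/2$ and $q\ge2$, a $\pm$ decoy gives row regret at least $v_j(q)/2\ge L/2$.
- If $x(q)<v_j(q)/2$ and $q=1$, the decoy $\ell_{v_j(1)/2}$ gives row regret at least $v_j(1)^2/(4k)\ge L/2$.

This proves the claim. As in Lemma 2, we may assume that an integer route avoids decoys, and we may stop it when it first reaches row $L$. It therefore costs at least $(L-1)/2$, which exceeds $L/8$ by at least $L/4$. Dividing all payoffs by $4$ and adding $\frac12$ puts them in $[0,1]$ and leaves a gap of at least $L/8$. ∎

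## 6 Conclusions and Future Work

For a fixed number $n$ of column strategies, a nearly cheapest transition takes $\Theta((\log k)^{n-1})$ rounds in the worst case. We determined the price of a deadline on both sides of this threshold, up to constants in the exponents. For $n\ge3$ and payoffs in $[0,1]$, the same quantity is the worst-case error of the continuum relaxation.

Our constants depend on $n$, and the bounds do not match when $n$ grows with $k$. We also do not determine $P(T)$ inside the constant-factor windows around $\tau$ and $k^{n-1}$. In particular, it is open whether, for unrestricted $m$, $P(c\tau)$ has a limit as $k\to\infty$. Finally, the upper bounds use the fact that all column players share a payoff matrix, and it would be useful to know how the threshold changes with several types of players.
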